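# Exact convergence of the point returned by a tree-based method for noisy parallel surrogate optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProSRS is a parallel surrogate method for expensive noisy optimization. Shou and West proved that it eventually evaluates points arbitrarily close to the global minimizer. They left open the convergence of the point it returns, which is the one with the lowest noisy value. We settle this for additive noise with an arbitrary distribution function $G$. Almost surely, the upper limit of the optimality gap is the smaller of the range of the objective and $\kappa=\inf\{\epsilon>0:\int dG(t)/G(t+\epsilon)<\infty\}$. The formula holds for every adaptive algorithm that visits each open set with positive frequency. For Gaussian noise we prove an integral test for the path of the returned point, and a law of the iterated logarithm. Changing only the output makes ProSRS converge under all uniformly integrable noise, whereas under the original hypotheses alone no algorithm is guaranteed to converge.

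## 1 Introduction

Our subject is the global optimization problem

$$\min_{x\in\mathcal D}F(x),\qquad F(x)=\mathbb E_\omega[f(x,\omega)],\qquad \mathcal D=\prod_{i=1}^d[a_i,b_i].\tag{1}$$

Here $a_i<b_i$, the function $f$ is measurable, and $F$ is continuous. Each evaluation reveals $f(x,\omega)$ for a fresh independent sample $\omega$. We write $F^*=\min F$ and call $R(x)=F(x)-F^*$ the gap of $x$.

Shou and West [1] proposed the ProSRS algorithm for this problem, building on the stochastic response surface method of Regis and Shoemaker [2]. Let $x_n$ be the point with the lowest *true* value among those evaluated in $n$ iterations. Their theorem says that $x_n$ converges almost surely to the minimizer $x_{\rm opt}$ when that minimizer is unique. As they point out, the algorithm cannot identify $x_n$. It returns the point $\hat x_n$ with the lowest *observed* value, which the theorem does not cover. The theorem also gives no rate.

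The lowest observation has been studied for pure random search, where the evaluated points are independent and identically distributed (i.i.d.). Rubinstein and Weissman [3] and Devroye and Krzyżak [4] relate its convergence to the stability of the noise minima. Criteria for stability go back to Gnedenko [5], Barndorff-Nielsen [6], and Resnick and Tomkins [7]. Han, Feng and Wang [8] give rates for the best observed value under bounded noise. For Gaussian noise and i.i.d. candidates, Gui et al. [9] describe the winner through an exponentially tilted law and a Gamma approximation.

Other methods obtain convergence by averaging. Kiatsupaibul, Smith and Zabinsky [10] average over shrinking balls. Zhou and Jiang [11] and Zhou and Spall [12] prove almost sure convergence of blind random search with repeated measurements and i.i.d. sub-Gaussian noise. Paquier et al. [13] determine the minimax rate for Hölder objectives. None of these results describes $\hat x_n$ for ProSRS, which chooses its points using the same noisy values that later decide the winner.

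This work goes beyond these results in four ways:

1. It gives the exact almost sure value of $\limsup R(\hat x_n)$ for every additive noise law and a broad class of adaptive algorithms. Necessary and sufficient conditions for convergence follow.
2. For Gaussian noise, it determines the law of $\hat x_n$ up to constant factors and a small additive error, and gives an integral test for its path.
3. It supplies an output rule that needs no further evaluations and converges under location-dependent, uniformly integrable noise.
4. It shows that the hypotheses of [1] do not suffice for the convergence of any algorithm.

To our knowledge, the formula in (1) and the integral test in (2) of this list are new even for pure random search. We claim the stability conditions as new only for adaptive sampling.

Section 2 recalls the algorithm and describes its long-run sampling. Section 3 states the theorems, Section 4 works out examples, and Section 5 concludes. The proofs are in the appendices.

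## 2 The ProSRS algorithm

We recall as much of the algorithm of [1] as the proofs need. The surrogate and the rule that selects among candidates may be any measurable procedures.

### 2.1 Overview of the algorithm

An iteration is a batch of $q$ evaluations. A run begins with a maximin Latin hypercube design of $m\ge3$ points, which takes $m/q$ iterations. It then moves through a tree of nodes.

A node holds a box $\Omega$ with side lengths $\ell_i$ and evaluation data from that box. It also holds a mixing parameter $p\le1$, a spread $\sigma$, and a zoom-out probability $\beta\in[\beta_{\min},\beta_{\rm init}]\subset(0,1)$. The root has box $\mathcal D$. We write $x^*$ for the data point of the current node with the lowest surrogate value.

We make precise two details that [1] describes in words:

- The maximin design is the one with the largest minimum distance among a fixed number of independent random Latin hypercubes. Each uses uniform permutations and uniform positions within the strata.
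- A restart resets the whole sampling state. Earlier evaluations remain available for the output.

Ties for the lowest observation may be broken arbitrarily.

### 2.2 Candidate points and update procedure

Each iteration after the design draws $n_c\ge q$ independent candidates and evaluates $q$ of them. In [1], $n_c=1000d$. A Type I candidate is uniform on $\Omega$. A Type II candidate is Gaussian with mean $x^*$ and independent coordinates of standard deviation $\sigma\ell_i$, and is then clipped to $\Omega$. The value of $p$ sets the proportion of the two types.

Suppose the node has $N$ data points. Divide $\Omega$ into $\lceil N^{1/d}\rceil$ equal parts per coordinate, and let $n_{\rm eff}$ be the number of occupied cells. While $p\ge0.1$, each iteration multiplies $p$ by $n_{\rm eff}^{-1/d}$. Once $p<0.1$, the spread is halved after every $C_{\rm fail}$ consecutive failures. A failure is an iteration that does not lower the best observed value.

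### 2.3 Zoom strategy

The spread starts at $\sigma_{\rm init}$. When it falls below $\sigma_{\rm crit}\in(0,\sigma_{\rm init}]$, the values of $p$ and $\sigma$ are reset and the algorithm passes to a child whose box contains $x^*$. If there is no such child, one is created. Its box is centered at $x^*$, has sides $\rho\ell_i$ with $\rho\in(0,1)$, and is clipped to $\Omega$.

Fix $r\in(0,1)$. The algorithm restarts instead of zooming in if the child's $N'$ data points and its sides $\ell'_i$ satisfy

$$(N')^{-1/d}\ell'_i<r(b_i-a_i)\quad\text{for all }i.\tag{2}$$

At the end of an iteration without a restart, the algorithm moves to the parent, if there is one, with probability $\beta$.

### 2.4 Epochs

An *epoch* is the part of the run from the start of one design to the next restart. Let $\mu(A)$ be the expected number of evaluations that an epoch makes in a Borel set $A\subseteq\mathcal D$, and let $|A|$ be the volume of $A$. The letters $c,C$ denote positive constants that may change between uses. We write $\asymp$ for equality up to such constants.

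**Proposition 1.** *For every measurable $f$, the epochs are almost surely finite and i.i.d. There are constants $c,C$ and a finite union $\mathcal E\supseteq\partial\mathcal D$ of axis-parallel hyperplanes, depending only on $\mathcal D$ and the algorithm's parameters, with the following properties.*

*(a) Given the history at any moment, the current epoch lasts more than $k$ further iterations with probability at most $Ce^{-ck}$.*

*(b) An epoch evaluates a point of $A$ with probability at least $c|A|$. In particular $\mu(A)\ge c|A|$.*

*(c) $\mu(A\setminus\mathcal E)\le C|A|$.*

*Proof.* Given in Appendix A. ∎

The argument of [1] requires all candidates to land in $A$, which gives a lower bound of order $|A|^{1000d}$. Parts (b) and (c) show that the true exponent is one.

## 3 Convergence

### 3.1 Arbitrary additive noise

Suppose $f(x,\omega)=F(x)+\xi(\omega)$, where $\xi$ has distribution function $G$. We assume nothing about $G$ beyond the zero mean implied by (1). Define

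$$I(\epsilon)=\int\frac{dG(t)}{G(t+\epsilon)},\qquad \kappa=\inf\{\epsilon>0:I(\epsilon)<\infty\},$$

with $\inf\emptyset=\infty$. Integrals of this kind appear in the classical test for almost sure stability of extremes [6, 7]. Our main theorem shows that the threshold $\kappa$ is exactly the asymptotic error of the returned point.

Let $N_n(V)$ count the evaluations made in $V$ during the first $n$ iterations. Call an algorithm with $q$ evaluations per iteration *persistent* if, for every nonempty relatively open $V\subseteq\mathcal D$, there is a constant $c_V>0$ such that $\liminf N_n(V)/n\ge c_V$ almost surely. Any method that samples uniformly with a fixed positive probability is persistent.

**Theorem 1.** *ProSRS is persistent. For every persistent algorithm, every nonconstant continuous $F$, and every $G$, the following hold.*

*(a) Almost surely,*

$$\limsup_{n\to\infty}\,\big(F(\hat x_n)-F^*\big)=\min\{\kappa,\ \max F-F^*\},$$

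*and every $x$ with $R(x)<\kappa$ is a limit point of $(\hat x_n)$. In particular, $F(\hat x_n)\to F^*$ almost surely if and only if $\kappa=0$.*

*(b) $F(\hat x_n)\to F^*$ in probability if and only if, with the convention $0/0=0$,*

$$\lim_{t\to-\infty}G(t-\epsilon)/G(t)=0\quad\text{for every }\epsilon>0.\tag{3}$$

*Proof.* Given in Appendix B. ∎

The minimizer need not be unique. When it is, compactness makes $F(\hat x_n)\to F^*$ equivalent to $\hat x_n\to x_{\rm opt}$. The conclusion of [1] therefore holds for the returned point exactly when $\kappa=0$.

### 3.2 Gaussian noise

Gaussian noise has $\kappa=0$, so it remains to find the rate. Let $\xi\sim N(0,\tau^2)$ with $\tau>0$, and put

$$\lambda_n=\frac{\sqrt{2\log n}}{\tau},\qquad \pi_n(A)=\frac{\int_Ae^{-\lambda_nF}\,d\mu}{\int_{\mathcal D}e^{-\lambda_nF}\,d\mu}.$$

The exponential tilt is the one familiar from i.i.d. selection [9]. We show that it survives the adaptive sampling of ProSRS and also governs the whole path.

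**Theorem 2.** *Run ProSRS with Gaussian noise on any continuous $F$.*

*(a) There are $c,C>0$ such that, for all large $n$ and all Borel sets $A$,*

$$c\,\pi_n(A)-Cn^{-1/2}\le P(\hat x_n\in A)\le C\,\pi_n(A)+Cn^{-1/2}.$$

*(b) Let $(A_n)$ be an increasing or decreasing sequence of Borel sets. Then*

$$P(\hat x_n\in A_n\text{ infinitely often})=\begin{cases}0&\text{if }\sum_n\pi_n(A_n)/n<\infty,\\ 1&\text{otherwise.}\end{cases}$$

**Corollary 1.** *Suppose in addition that $F$ has a unique minimizer $x_{\rm opt}\notin\mathcal E$, and is $C^2$ near it with positive definite Hessian. Then*

$$\mathbb E R(x_n)\asymp n^{-2/d},\qquad \mathbb E R(\hat x_n)\asymp(\log n)^{-1/2},$$

*and almost surely*

$$\limsup_{n\to\infty}\frac{\lambda_nR(\hat x_n)-\log\log n}{\log\log\log n}=\frac d2.\tag{4}$$

*Proof.* Both statements are proved in Appendix C. ∎

The almost sure upper envelope of the gap is thus $\tau\log\log n/\sqrt{2\log n}$, with constant exactly one. It does not depend on the curvature or the surrogate, and the dimension enters only at second order. The same proofs cover uniform random search, with one iteration per epoch.

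### 3.3 General noise

By Corollary 1, ProSRS evaluates far better points than the one it returns. Proposition 1 lets us improve the output with a standard tool, the median of means [14].

Fix $\alpha\in(0,1]$, and for $n\ge3$ set

$$k_n=\big\lceil(n/\log n)^{1/(2\alpha+d)}\big\rceil,\qquad J_n=2\lceil2\log_2n\rceil+1.$$

Partition $\mathcal D$ into $k_n^d$ congruent cells, with $k_n$ per coordinate. In a cell holding $N\ge J_n$ observations, form the first $J_n$ consecutive groups of size $\lfloor N/J_n\rfloor$, and take the median of the group means. Let $\tilde x_n$ be any evaluated point in a cell with the lowest median. If no cell qualifies, let $\tilde x_n=\hat x_n$.

**Theorem 3.** *Let the evaluations be those of ProSRS, and let $\xi_x=f(x,\omega)-F(x)$.*

*(a) If $\{\xi_x:x\in\mathcal D\}$ is uniformly integrable, then $F(\tilde x_n)\to F^*$ almost surely.*

*(b) If $\sup_x\mathbb E\xi_x^2<\infty$ and $F$ is $\alpha$-Hölder, then*

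$$R(\tilde x_n)=O\big((\log n/n)^{\alpha/(2\alpha+d)}\big)$$

*almost surely and in expectation. The bound in expectation depends on $f$ only through the variance bound and the Hölder constant.*

*Proof.* Given in Appendix D. ∎

For fixed $q$, this is the minimax rate. Indeed, [13, Theorem 3] shows that under i.i.d. Gaussian noise, every sequential method using $N$ evaluations has worst-case expected gap at least $c(\log N/N)^{\alpha/(2\alpha+d)}$ over an $\alpha$-Hölder ball, for all large $N$.

Uniform integrability cannot be weakened to a bounded first moment, whichever algorithm is used.

**Theorem 4.** *Take any possibly randomized algorithm with $q$ evaluations per iteration and any output rule. There is an instance of (1) in which $F$ is Lipschitz with a unique minimizer, $\sup_x\mathbb E|\xi_x|\le4$, and the output does not converge in probability to $x_{\rm opt}$.*

*Proof.* Given in Appendix E. ∎

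## 4 Examples

### 4.1 Noise distributions

The table lists what Theorem 1 gives for several centered noise laws. We write $\phi$ for the standard normal density and $\Phi$ for its distribution function.

| Noise | $\kappa$ | Convergence in probability | Almost sure convergence |
|---|---|---|---|
| Bounded below | $0$ | yes | yes |
| Gaussian | $0$ | yes | yes |
| $G(-t)=e^{-at\log t}$ for large $t$, with $a>0$ | $1/a$ | yes | no |
| $a-N$ with $N\sim{\rm Poisson}(a)$ | $2$ | no | no |
| Laplace or Student | $\infty$ | no | no |

The values of $\kappa$ are obtained as follows.

- For noise bounded below, the integrand of $I(\epsilon)$ is bounded on the support.
- For Gaussian noise, $\phi(t)/\Phi(t+\epsilon)=O(|t|e^{-\epsilon|t|})$ as $t\to-\infty$.
- In the third row, $I(\epsilon)$ converges exactly when $\int^\infty t^{-a\epsilon}\log t\,dt$ does.
- In the fourth row, the $k$th term of $I(\epsilon)$ is $P(N=k)/P(N\ge k-\lfloor\epsilon\rfloor)\sim(a/k)^{\lfloor\epsilon\rfloor}$.
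- In the last row, $G(t+\epsilon)\le CG(t)$, so $I(\epsilon)\ge c\int_0^1du/u=\infty$.

In particular, under Laplace noise the points returned by ProSRS are almost surely dense in $\mathcal D$.

### 4.2 Benchmark functions

The twelve benchmarks of [1] are continuous and have additive Gaussian noise. Theorem 1 therefore gives $F(\hat x_n)\to F^*$ almost surely on all of them. This includes the six-hump camel function, which has two minimizers.

For the default value $\rho=0.4$, the construction in Appendix A places each hyperplane of $\mathcal E$ at a relative coordinate of the form $k/5^j$. The center of the domain thus lies outside $\mathcal E$, and Corollary 1 applies to the Griewank and Rastrigin benchmarks.

## 5 Conclusion

We determined when the point returned by ProSRS converges under additive noise, and its exact asymptotic error when it does not. For Gaussian noise we found the almost sure rate to second order. A different output rule converges under all uniformly integrable noise and attains the minimax rate on Hölder classes.

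These results are asymptotic. The constants in our proof of Proposition 1 are very conservative, so the theorems do not predict performance at the small budgets used in the experiments of [1].

## Appendix A. Proof of Proposition 1

Rescale the coordinates so that $\mathcal D=[0,1]^d$.

**Size of the tree.** Give the root level zero. As observed in [1], a box at level $z$ has sides at most $\rho^z$. By (2), sampling therefore takes place only at levels $z\le z_{\max}=\lceil\log_\rho r\rceil$. Clipping keeps at least half of each side, so these boxes have sides at least $(\rho/2)^{z_{\max}}$.

The point around which a new child is built lies outside all earlier siblings. It therefore differs from each of their generating points by more than $\rho\ell_i/2$ in some coordinate $i$. Hence a node has at most $\lceil2/\rho\rceil^d$ children, and an epoch samples in at most $K$ nodes for a constant $K$.

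**Part (a).** Put

$$L=4d+(C_{\rm fail}+1)\big(1+\lceil\log_2(\sigma_{\rm init}/\sigma_{\rm crit})\rceil\big).$$

In one node, $L$ consecutive failures with $n_{\rm eff}\ge2$ force a zoom-in or a restart. The first $4d$ bring $p$ below $0.1$, and the rest bring $\sigma$ below $\sigma_{\rm crit}$.

Condition on the history at the start of an iteration after the design, with current box $\Omega$. Whenever candidates are drawn, $x^*\in\Omega$ and $\sigma\in[\sigma_{\rm crit},\sigma_{\rm init}]$. So there is a constant $\theta\in(0,1)$ such that every candidate law is at least $\theta$ times the uniform law on $\Omega$.

While the algorithm remains in this node, we may thus generate the next $L+3$ iterations as follows. Each candidate slot receives in advance three independent objects: a coin with success probability $\theta$, a uniform point $U\in\Omega$, and a sample $\omega$. The candidate is $U$ if the coin succeeds, and is otherwise drawn from the residual law. If selected, it is evaluated with its own $\omega$. Each iteration also receives an independent uniform variable on $[0,1]$, and a zoom-out requires that variable to be at most $\beta$.

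Consider three independent events:

1. All coins succeed, and all $L+3$ zoom-out variables exceed $\beta_{\rm init}$.
2. In the first coordinate, the points $U$ of the first iteration lie in the lowest fifth of $\Omega$, and those of the second iteration lie in the highest fifth.
3. Each of the $n_c$ values $f(U,\omega)$ of the third iteration is at most each of the $Ln_c$ values of the following iterations.

The values in the third event are i.i.d., so by symmetry it has probability at least $\binom{(L+1)n_c}{n_c}^{-1}$, whatever $f$ is. The intersection of the three events therefore has probability at least a constant $c'>0$.

On this intersection there is no zoom-out. As long as the algorithm stays in the node, the second event gives $n_{\rm eff}\ge2$ after two iterations, and the third makes iterations $4,\dots,L+3$ failures. Within $L+3$ iterations, the algorithm thus descends one level or restarts.

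Repeat the argument at most $z_{\max}+1$ times. Set $\Lambda=m/q+(z_{\max}+1)(L+3)$ and $c_0=(c')^{z_{\max}+1}$. At the start of any iteration we obtain

$$P(\text{restart within }\Lambda\text{ iterations}\mid\text{history})\ge c_0.\tag{5}$$

Iterating (5) proves (a). The epochs are therefore finite, and they are i.i.d. because a restart resets the state.

**Part (b).** The first point of the first trial hypercube is uniform on $\mathcal D$. Independently of it, with probability $3^{-(m-1)d}$, all coordinates of the other points lie in the middle thirds of their strata. Any two points then differ by at least $1/(3m)$ in each coordinate, so the minimum distance is at least a constant $\delta>0$.

Each other trial independently has minimum distance below $\delta$ with positive probability. For this it suffices that two points occupy adjacent strata in every coordinate and lie near the common corner. Thus, with probability at least $c|A|$, the first trial is chosen and its first point lies in $A$.

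**Part (c).** Clipping puts mass on the faces of boxes whose positions depend on earlier points. We control this by tracing each coordinate back to the random numbers that produced it.

A *draw* is one coordinate of a trial design point, or of a candidate before clipping. Label the draws by iteration, slot and coordinate. Reveal them one at a time in a fixed order consistent with time, after the design permutations. The lower bounds on $\sigma$ and on the sides show that every draw has conditional density at most $C$ given the past.

The $i$th coordinate of an evaluated point is either a draw or an endpoint of its node. Suppose a parent has endpoints $e^-,e^+$ in this coordinate. Each endpoint of a new child is then one of

$$e^-,\qquad e^+,\qquad x^*_i\pm\tfrac\rho2(e^+-e^-).$$

Here $x_i^*$ is itself a draw or an endpoint of an earlier node, so each new node brings in at most one new draw. Induction over the at most $K$ nodes shows that the $i$th coordinate of every evaluated point has the form

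$$\gamma_0+\gamma_1V_1+\dots+\gamma_kV_k,\qquad 0\le k\le K.\tag{6}$$

The $V_l$ are distinct draws for coordinate $i$, and $\gamma_1,\dots,\gamma_k$ are nonzero. All coefficients lie in a finite subset $\Gamma$ of $\mathbb Z[\rho/2]$ that contains $0$ and $1$ and depends only on $\rho$ and $K$. Define

$$\mathcal E=\{x:x_i\in\Gamma\text{ for some }i\}.$$

Let $Q=\prod_iQ_i$ be a box. Suppose the epoch reaches its $j$th iteration and evaluates a point of $Q\setminus\mathcal E$ there. Then for each $i$, some expression (6) with $k\ge1$ takes a value in $Q_i$. There are at most $Cj^{Kd}$ choices of labels and coefficients for these $d$ expressions. Fix one choice.

The last draw revealed in the $i$th expression must fall in an interval of length at most $C|Q_i|$ that is determined by earlier draws. These $d$ last draws are distinct, because they belong to different coordinates.

Next, cut the first $j-1$ iterations into blocks of length $\Lambda$. At least $\lfloor(j-1)/\Lambda\rfloor-d$ complete blocks contain none of the $d$ last draws, and the epoch must survive each of them. Conditioning in time order and using (5), the fixed choice has probability at most

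$$C|Q|(1-c_0)^{\lfloor(j-1)/\Lambda\rfloor-d}.$$

Summing over the choices and over $j$ gives

$$\mu(Q\setminus\mathcal E)\le Cq|Q|\sum_jj^{Kd}(1-c_0)^{j/\Lambda}\le C|Q|.$$

Covering by boxes extends the bound to all Borel sets. ∎

**Consequences used below.** Let $S_j\ge j$ be the iteration at which epoch $j$ ends. By (a), the epoch length has an exponential moment. Chernoff's bound therefore gives $c_1\in(0,1)$ such that

$$P(S_{j_n}>n)\le Ce^{-cn},\qquad j_n=\lfloor c_1n\rfloor.\tag{7}$$

Order the evaluations within each batch before their values are seen. By (a), after any evaluation the conditional expected number of further evaluations in its epoch is at most a constant $C_0$.

## Appendix B. Proof of Theorem 1

The strong law for i.i.d. epochs gives $N_n(V)/n\to\mu(V)/\mathbb ES_1$ almost surely. By Proposition 1(b), ProSRS is therefore persistent.

We reduce the remaining claims to a comparison of two independent sequences. Let $(\xi_l)$ and $(\xi'_l)$ be independent i.i.d. sequences with law $G$, and let $M_l$ and $M'_l$ be their running minima.

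**Lemma 1.** *Let $K$ be a positive integer.*

*(i) If $I(\epsilon)<\infty$, then almost surely $M_l\le M'_{Kl}+\epsilon$ for all large $l$.*

*(ii) If $I(\epsilon)=\infty$, then almost surely $M_l\le M'_{Kl}-\epsilon$ for infinitely many $l$.*

*(iii) If (3) holds, then $P(M_l\le M'_{Kl}+\epsilon)\to1$ for every $\epsilon>0$.*

*(iv) If (3) fails, then $\limsup_lP(M_l\le M'_{Kl}-\epsilon)>0$ for some $\epsilon>0$ that does not depend on $K$.*

*Proof.* (i) We have

$$\sum_{j\ge1}P(M_{\lceil j/K\rceil}>\xi'_j+\epsilon)\le\mathbb E\sum_{j\ge1}e^{-jG(\xi+\epsilon)/K}\le KI(\epsilon).$$

By Borel–Cantelli, $M_{\lceil j/K\rceil}\le\xi'_j+\epsilon$ for all $j$ beyond some finite random $j_0$. Hence $M_l\le\xi_j'+\epsilon$ whenever $j_0<j\le Kl$. Almost surely $G(\xi'_j+\epsilon)>0$ for every $j$, so the same inequality holds for all $j\le j_0$ once $l$ is large.

(ii) Let $u_l=G(M'_l-\epsilon)$, a nonincreasing sequence in $[0,1]$. With $\xi$ independent of $(\xi'_l)$,

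$$\sum_{l\ge1}\mathbb Eu_l=\sum_{l\ge1}P(M'_l\ge\xi+\epsilon)\ge\mathbb E\sum_{l\ge1}\big(1-G(\xi+\epsilon)\big)^l=I(\epsilon)-1=\infty.$$

For $k>l$ we have $u_k\le G(\min_{l<j\le k}\xi'_j-\epsilon)$. The right side is independent of $u_l$ and has the law of $u_{k-l}$. Therefore $\Sigma_L=\sum_{l\le L}u_l$ satisfies

$$\mathbb E\Sigma_L^2\le\mathbb E\Sigma_L+2(\mathbb E\Sigma_L)^2.$$

The Paley–Zygmund inequality gives $P(\Sigma_L\ge\mathbb E\Sigma_L/2)\ge1/12$ for large $L$. Thus $\sum u_l=\infty$ with positive probability. This event is invariant under finite permutations of $(\xi'_l)$, so it has probability one by the Hewitt–Savage law.

By monotonicity, $\sum_lu_{Kl}=\infty$ as well. Given $(\xi'_l)$, the events $\{\xi_l\le M'_{Kl}-\epsilon\}$ are independent with probabilities $u_{Kl}$. The second Borel–Cantelli lemma proves (ii).

(iii) If $\xi$ is bounded below, (i) applies. Otherwise fix $a>0$ and let $t_l=\inf\{t:G(t)\ge a/l\}$, which tends to $-\infty$. We have $G(t_l)\ge a/l>G(t_l-\epsilon/2)$. Hence $P(M_l>t_l)\le e^{-a}$, and

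$$P(M'_{Kl}\le t_l-\epsilon)\le KlG(t_l-\epsilon)\le Ka\,\frac{G(t_l-\epsilon)}{G(t_l-\epsilon/2)}\to0.$$

Now let $a\to\infty$.

(iv) There are $\epsilon,c>0$ and $t_k\to-\infty$ with $G(t_k-\epsilon)\ge cG(t_k)>0$. For $l=\lceil1/G(t_k)\rceil$,

$$P(M_l\le t_k-\epsilon,\ M'_{Kl}>t_k)\ge(1-e^{-c})\big(1-G(t_k)\big)^{Kl}\to(1-e^{-c})e^{-K}.\qquad∎$$

**Reduction to the lemma.** Fix a nonempty relatively open set $V$. Let the $l$th evaluation inside $V$ use the noise $\xi_l$, and the $l$th evaluation outside $V$ use $\xi'_l$. Each evaluation still receives fresh noise with law $G$, so the law of the run is unchanged. This is the stack-of-rewards construction from bandit theory [15, Section 4.6].

By persistence there is an integer $k$ such that, almost surely, $N_n(V)\ge l_n:=\lceil n/k\rceil$ for all large $n$. With $K=qk$, at most $Kl_n$ evaluations lie outside $V$. Whenever $N_n(V)\ge l_n$, comparing the lowest observations inside and outside $V$ gives

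$$V=\{R<\delta\}\ \text{ and }\ M_{l_n}\le M'_{Kl_n}+\epsilon\quad\Longrightarrow\quad R(\hat x_n)\le\epsilon+\delta,\tag{8}$$

$$V\subseteq\{R<\epsilon\}\ \text{ and }\ M_{l_n}\le M'_{Kl_n}-\epsilon\quad\Longrightarrow\quad\hat x_n\in V.\tag{9}$$

For (8), a winner outside $V$ must satisfy $R(\hat x_n)+M'_{Kl_n}\le\delta+M_{l_n}$. For (9), some observation in $V$ is strictly below $F^*+M'_{Kl_n}$, and no observation outside $V$ is. Note also that $l_n$ takes every positive integer value.

**Part (a).** The function $I$ is nonincreasing. If $\kappa<\infty$, apply (8) and Lemma 1(i) along sequences $\epsilon\downarrow\kappa$ and $\delta\downarrow0$. This gives $\limsup R(\hat x_n)\le\kappa$ almost surely.

Now take any nonempty $V$ from a countable base of $\mathcal D$ with $\sup_VR<\kappa$, and choose $\epsilon$ strictly between these two numbers. By (9) and Lemma 1(ii), almost surely $\hat x_n\in V$ infinitely often. So every point with $R<\kappa$ is a limit point. Since $R$ takes every value in $[0,\max R]$, the formula follows.

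**Part (b).** If (3) holds, combine (8) with Lemma 1(iii). If (3) fails, take $\epsilon$ from Lemma 1(iv), decreasing it if necessary so that $\epsilon\le\max R$. Apply (9) to the nonempty open set $V=\{\epsilon/2<R<\epsilon\}$. This gives $\limsup P(R(\hat x_n)>\epsilon/2)>0$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Write $\Psi=1-\Phi$, and put $u=R/\tau$, $B=\max u$, and $s_n=\sqrt{2\log n}$. Then $\pi_n$ is proportional to $e^{-s_nu}\mu$.

The *score* of an observation $y$ at $x$ is $(F^*-y)/\tau$. It equals a fresh standard normal variable minus $u(x)$, and $\hat x_n$ has the highest score. Define

$$w_A(z)=\int_A\phi(z+u)\,d\mu,\qquad H_A(z)=\int_z^\infty w_A=\int_A\Psi(z+u)\,d\mu,$$

and omit the subscript when $A=\mathcal D$. The location of an evaluation, and the epoch it belongs to, are fixed before its noise is drawn. Hence $H_A(z)$ is the expected number of scores above $z$ that one epoch produces in $A$.

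**Step 1: estimates for one epoch.** We use $\phi(z+u)=\phi(z)e^{-zu-u^2/2}$, the relation $\Psi(t)\sim\phi(t)/t$, and $0\le u\le B$. For large $n$, uniformly in $A$ and in $z\in[s_n-B-1,s_n]$, these give

$$\frac{w_A(z)}{w(z)}\asymp\frac{H_A(z)}{H(z)}\asymp\pi_n(A).\tag{10}$$

Fix $\eta\in(0,1)$ and define $v_n$ by $nH(v_n)=\eta$. We have

$$\mu(\mathcal D)\Psi(z+B)\le H(z)\le\mu(\mathcal D)\Psi(z),\qquad n\Psi(s_n)\to0,\qquad\frac{n\Psi(s_n-1)}{\log n}\to\infty.$$

Thus $v_n\in[s_n-B-1,s_n]$ and $\Psi(v_n)\le n^{-1/2}$ for large $n$.

Let $\nu$ count the scores above $z$ in one epoch. After each such score, the conditional expected number of further ones is at most $C_0\Psi(z)$. Consequently

$$P(\nu\ge1)\ge\frac{H(z)}{1+C_0},\qquad\mathbb E[\nu(\nu-1)]\le2C_0\Psi(z)H(z).\tag{11}$$

Call an epoch *$(n,A)$-good* if it has exactly one score above $v_n$, and that score is located in $A$. Since $\nu\mathbf 1_{\{\nu\ge2\}}\le\nu(\nu-1)$, equations (10) and (11) give

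$$P\big(\text{the epoch is }(n,A)\text{-good}\big)\ge H_A(v_n)-2C_0\Psi(v_n)H(v_n)\ge\frac\eta n\big(c\pi_n(A)-Cn^{-1/2}\big).\tag{12}$$

Also, by the union bound, any fixed collection of at most $n$ epochs has no score above $v_n$ with probability at least $1-\eta$.

**Step 2: the lower bound in (a).** Take $\eta=1/2$. For $j\le j_n$, consider the event that epoch $j$ is $(n,A)$-good and no other epoch among the first $n$ has a score above $v_n$. These events are disjoint. By independence and (12), their total probability is at least $c\pi_n(A)-Cn^{-1/2}$. Each of them implies $\hat x_n\in A$ unless $S_{j_n}>n$. Now use (7).

**Step 3: the upper bound in (a).** We prove the stronger statement

$$P(\hat x_{n'}\in A\text{ for some }n'\in[n,2n])\le C\pi_n(A)+C/n.\tag{13}$$

The probability that all scores in the first $n$ iterations are below $s_n-B-1$ is at most $\exp(-n\Psi(s_n-1))\le1/n$. Discard this event and the event $S_{j_n}>n$.

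If the event in (13) still occurs, then some epoch $j\le2n$ has a score $z\ge s_n-B-1$ in $A$ that is not exceeded in any other epoch among the first $j_n$. By independence and (11), the expected number of such scores is at most

$$2n\int_{s_n-B-1}^\infty w_A(z)e^{-cnH(z)}\,dz.$$

Split the integral at $v_n$ and apply (10). The expression is at most

$$2nH_A(v_n)+C\pi_n(A)\int_{\mathbb R}n\,w(z)e^{-cnH(z)}\,dz\le C\pi_n(A),$$

because $w=-H'$. This proves (13) and completes (a).

**Step 4: part (b).** Since $u$ is bounded, $\pi_n\asymp\pi_{n'}$ whenever $n\asymp n'$. Put $g_k=\pi_{2^k}(A_{2^k})$. By monotonicity of the sets, $\sum_n\pi_n(A_n)/n$ converges exactly when $\sum_kg_k$ does.

Suppose the series converges. The union of the $A_n$ over $2^k\le n\le2^{k+1}$ is one of the two end sets. By (13), the probability that $\hat x_n\in A_n$ somewhere in this range is at most $C(g_k+g_{k+1}+2^{-k})$. The Borel–Cantelli lemma gives probability zero.

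Suppose the series diverges. Choose an integer $i$ with $2^i>\mathbb ES_1$. Almost surely, $2^k\le S_{2^k}\le2^{k+i}$ for all large $k$. Let $A'_k=A_{2^k}\cap A_{2^{k+i}}$, which is contained in every $A_n$ with $2^k\le n\le2^{k+i}$. Then $\sum_k\pi_{2^k}(A'_k)=\infty$.

Fix any $\eta\in(0,1)$, and for large $k$ define two events:

- $D_k$: none of the first $2^{k-1}$ epochs has a score above $v_{2^k}$.
- $E_k$: epochs $2^{k-1}+1,\dots,2^k$ contain exactly one score above $v_{2^k}$, and it is located in $A'_k$.

We have $P(D_k)\ge1-\eta$. By (12), the probabilities $p_k=P(E_k)$ satisfy

$$p_k\ge\tfrac12\eta(1-\eta)\big(c\pi_{2^k}(A'_k)-C2^{-k/2}\big),$$

so $\sum p_k=\infty$. Given the first $2^{k-1}$ epochs, the event $D_k\cap E_k$ has probability $p_k\mathbf 1_{D_k}$.

Let $W=\sum_kp_k\mathbf 1_{D_k}$. For every $M>0$,

$$M\ge\mathbb E\big[W\mathbf 1_{\{W\le M\}}\big]\ge\sum_kp_k\big(P(W\le M)-\eta\big)_+.$$

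This forces $P(W\le M)\le\eta$, so $P(W=\infty)\ge1-\eta$.

By Lévy's conditional Borel–Cantelli lemma, $D_k\cap E_k$ occurs infinitely often with probability at least $1-\eta$. For large $k$, this event gives $\hat x_n\in A'_k\subseteq A_n$ at $n=S_{2^k}$. Letting $\eta\downarrow0$ proves (b). ∎

**Proof of Corollary 1.** For small $t_0$, the set $\{R\le t_0\}$ lies in a small ball around $x_{\rm opt}$ that avoids $\mathcal E$. By Proposition 1, $\mu$ is comparable to volume on this ball. In polar coordinates about $x_{\rm opt}$ with radius $\varrho$, we have $R\asymp\varrho^2$ and $\partial R/\partial\varrho\asymp\varrho$. The image of $\mu$ under $R$ therefore has density $\asymp t^{d/2-1}$ on $[0,t_0]$.

By Proposition 1(b) and (7),

$$P(R(x_n)>t)\le e^{-cnt^{d/2}}+Ce^{-cn}\qquad(0<t\le\max R).$$

For $t\le t_0$ we also have $P(R(x_n)\le t)\le n\mu(R\le t)\le Cnt^{d/2}$. Together these give $\mathbb ER(x_n)\asymp n^{-2/d}$.

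The region $R>t_0$ contributes $O(e^{-\lambda_nt_0})$ to $\int e^{-\lambda_nR}\,d\mu$, which is smaller than every negative power of $\log n$. The density estimate therefore gives $\int R\,d\pi_n\asymp1/\lambda_n$. Integrating Theorem 2(a) over the sets $\{R>t\}$ for $0<t<\max R$ yields $\mathbb ER(\hat x_n)\asymp1/\lambda_n$.

Finally, let $t_n=\log\log n+a\log\log\log n$ and $A_n=\{R>t_n/\lambda_n\}$. These sets are eventually increasing, and

$$\pi_n(A_n)\asymp t_n^{d/2-1}e^{-t_n}\asymp\frac{(\log\log n)^{d/2-1-a}}{\log n}.$$

Thus $\sum\pi_n(A_n)/n$ converges if and only if $a>d/2$. Theorem 2(b) gives (4). ∎

## Appendix D. Proof of Theorem 3

Fix $n$ and a cell, and list the noises at successive visits to the cell over the whole infinite run. They form a martingale difference sequence. Split each noise according to whether its absolute value exceeds $v$, and center both parts conditionally. The bounded parts are orthogonal and have variance at most $v^2$. So the mean of $s$ consecutive noises has conditional expected absolute value at most

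$$e(s)=\inf_{v>0}\Big\{\frac v{\sqrt s}+2\sup_x\mathbb E\big[|\xi_x|\mathbf 1_{\{|\xi_x|>v\}}\big]\Big\}.$$

Under uniform integrability, $e(s)$ decreases to zero. Under bounded variance we may instead take $e(s)=(\sup_x\mathbb E\xi_x^2/s)^{1/2}$.

Fix $s$, and call a group of size $s$ *bad* if its mean noise exceeds $16e(s)$ in absolute value. By Markov's inequality, each group is bad with conditional probability at most $1/16$. Hence at least half of the first $J_n$ groups are bad with probability at most $2^{J_n}16^{-J_n/2}\le n^{-4}$. A union bound over the $k_n^d\le Cn$ cells and all $s\le qn$ leaves an exceptional probability of at most $Cn^{-2}$.

By Proposition 1(b), equation (7) and Chernoff's bound, every cell holds at least $cn/k_n^d$ observations, except with probability

$$k_n^d\exp(-cn/k_n^d)+Ce^{-cn}\le Cn^{-2}.$$

Outside these exceptional events, and for large $n$, every cell has group size at least $s'_n=\lfloor ck_n^{2\alpha}\rfloor$. Let $o_n$ be the largest oscillation of $F$ on a cell. Each median is then within $o_n+16e(s'_n)$ of every value of $F$ on its cell. Comparing the selected cell with a cell that contains a minimizer gives

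$$R(\tilde x_n)\le2o_n+32e(s'_n).$$

By Borel–Cantelli, this holds almost surely for all large $n$. In case (a), the right side tends to zero by uniform continuity. In case (b), it is at most $Ck_n^{-\alpha}$, and the exceptional events add at most $Cn^{-2}$ to the expectation. ∎

## Appendix E. Proof of Theorem 4

We hide changes of the mean in rare events, an idea that goes back to Bahadur and Savage [16]. Suppose that an algorithm converges in probability on every instance of the stated kind.

Let $\omega$ be uniform on $[0,1]$. Fix $x_0\in\mathcal D$, and put $F_0(x)=\|x-x_0\|/\operatorname{diam}\mathcal D$. Take an open ball $O\subset\mathcal D$ at positive distance from $x_0$. We inductively choose disjoint closed balls $B_k\subset O$, instances $f_k$, increasing times $n_k$, and centered variables $\psi_k$ with $\mathbb E|\psi_k|\le2$.

At step $k$, choose $B_k$ so that, for each $j<k$, the run on $f_j$ evaluates a point of $B_k$ by iteration $n_j$ with probability at most $2^{-k-2}$. This is possible because $O\setminus\bigcup_{j<k}B_j$ contains arbitrarily many disjoint closed balls, while these runs make only $q\sum_{j<k}n_j$ evaluations in total.

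Let $B_k$ have center $y_k$ and radius $r_k$, and define

$$h_k(x)=2\Big(1-\frac{\|x-y_k\|}{r_k}\Big)_+,\qquad f_k(x,\omega)=F_0(x)-h_k(x)-\sum_{j<k}h_j(x)\psi_j(\omega).$$

The mean $F_0-h_k$ is Lipschitz. Its unique minimizer is $y_k$, since it is negative there, increases along rays from $y_k$ inside $B_k$, and is nonnegative outside $B_k$. The supports of the $h_j$ are disjoint, so the noise has first absolute moment at most $4$.

By assumption, there is $n_k>n_{k-1}$ at which the output on $f_k$ lies in $B_k$ with probability at least $3/4$. Complete the step by setting

$$\delta_k=\frac1{8qn_k},\qquad\psi_k(\omega)=1-\frac{\mathbf 1_{\{\omega\le\delta_k\}}}{\delta_k}.$$

Now let $f=F_0-\sum_{j\ge1}h_j\psi_j$. Its mean is $F_0$, and its noise has first absolute moment at most $4$.

Run the algorithm on $f$ and on $f_k$ with the same randomness. The runs agree through iteration $n_k$ unless one of two things happens: some evaluation has $\omega\le\delta_k$, or the run on $f_k$ evaluates a point of some $B_j$ with $j>k$. The first has probability at most $1/8$. The second has probability at most $\sum_{j>k}2^{-j-2}\le1/8$.

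For every $k$, the output on $f$ at iteration $n_k$ therefore lies in $O$ with probability at least $1/2$. It does not converge in probability to $x_0$, which is a contradiction. ∎
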